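\documentclass[11pt]{amsart}
\usepackage{fullpage,dsfont,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\One}{\mathds{1}}
\newcommand*{\Po}{\Pi_{\One}}
\newcommand*{\LN}{\mathbf{LN}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\Q}{\mathbb{Q}}
\newcommand{\Sim}{\mathbf{t}_{sim}}
\newcommand{\ul}{\underline}
\newcommand{\diag}{\mathrm{diag}}

\title{Why tokens collapse sooner under a causal mask\\ and how to de-escalate causally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yu and Zhang attribute the depth problem of post-norm Transformers to \emph{token similarity escalation}, driven by large spectral gaps of attention matrices. A causal mask halves the spectral gap of uniform attention, so we ask how much depth the mask buys. We prove that it costs depth. Feed $n$ random tokens to a randomly initialized stack of uniform attention, residual connections and layer normalizations, of any width $d\ge(\log n)^{12}$. We locate the rise of similarity from near 0 to near 1 to within a bounded number of layers. At the standard attention strength $\alpha=1$, it occurs at depth $\log_2 n$ without the mask and at depth $\log_5 n+\frac12\log_5\log n$ with it. We give the law for every $\alpha$. It changes form at $\alpha_c=0.990\ldots$, below which the second term is set by the exit exponent of a random walk from a wedge.

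For infinitely wide blocks with random softmax attention and mean-zero feedforward networks, we also compute the long-context asymptotics of similarity at each fixed depth. Subtracting the running mean of the tokens leaves these asymptotics unchanged, whereas a feedback version of the same operation removes the growth.
\end{abstract}

\maketitle

\section{Introduction}

In a deep post-norm Transformer~\cite{vaswani} at initialization, the tokens of a sequence become nearly identical. Yu and Zhang~\cite{yu} analyzed this effect in encoders, traced it to the spectra of attention matrices, and proposed to cure it by subtracting the mean token. Language models, however, are mostly decoders. The causal mask changes the spectrum, and it forbids the use of a mean over the whole sequence. We examine what becomes of the explanation and of the cure.

\subsection{Token Similarity}

\begin{definition}[\cite{yu}]
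For a non-zero $X\in\R^{n\times d}$, whose rows are called tokens, the token similarity is $\Sim(X):=\|\Po X\|_F^2/\|X\|_F^2$, where $\Po=\One\One^T/n$.
\end{definition}

For unit tokens, $\Sim$ is the squared length of their mean. Independent centered tokens have $\Sim\approx1/n$, and identical tokens have $\Sim=1$. For the step $Y=X+PXW$ with a symmetric attention matrix $P$, it is shown in~\cite{yu}, under further conditions, that
\begin{equation}\label{eq:yz}
\E\left[\frac{1-\Sim(X)}{1-\Sim(Y)}\right]\ge1+\frac{1-|\lambda_2(P)|^2}{1+|\lambda_2(P)|^2}\,\Sim(X),
\end{equation}
where $\lambda_2$ is the second eigenvalue in modulus. Experiments there find the right-hand side to be a good estimate for non-symmetric $P$ too.

Uniform attention in an encoder is $P=\Po$, with $\lambda_2=0$. In a decoder it is the Ces\`aro matrix
\[
[C]_{ij}=1/i\quad(j\le i),\qquad [C]_{ij}=0\quad(j>i),
\]
with $\lambda_2=1/2$. The coefficient in \eqref{eq:yz} drops from $1$ to $3/5$. This suggests our question: \emph{how many layers does similarity need to climb from $1/n$ to order one, and how many are gained from the smaller gap of a decoder?}

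\subsection{Related Works}

Rank collapse was studied in~\cite{dong,noci}. Wu et al.~\cite{wu} give upper bounds for masked attention which suggest that a causal mask slows it down.

The closest work is that of Wang, Han, Luo and Zhang~\cite{wang}, who study $\Sim$ in post-norm decoders with $P$ replaced by $C$. They obtain a one-step formula by giving all pairs of tokens the same correlation. When iterated for large $n$ and small similarity, their formula has the encoder's growth factor $1+\alpha^2$. We will see that the true factor in this limit is $1+4\alpha^2$. Li et al.~\cite{li} compute the cosine similarity produced by a fixed number of prefix averages without residual connections. Chowdhury~\cite{chowdhury} uses powers of residual Ces\`aro matrices to explain position bias, and Li and Yao~\cite{liyao} study the Hardy-type structure of a single causal attention matrix. To our knowledge, the collapse depth of a normalized decoder has not been determined as a function of $n$, even to first order.

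Our proof treats collapse as a Fisher--KPP front. For such fronts, logarithmic delays and their analysis through the Feynman--Kac formula go back to Bramson~\cite{bramson}. Non-local equations, for which comparison arguments are unavailable, are treated in~\cite{penington,bouin}, and we borrow from them the idea that a solution must grow wherever it is small. Non-classical delays are known in time-dependent random environments~\cite{mallein}. Our main probabilistic input is the work of Denisov and Wachtel~\cite{dw} on random walks in cones, including their method of cutting a path into pieces to obtain local estimates.

\subsection{Contributions}

\begin{itemize}
\item We determine the collapse depth of the decoder with uniform attention up to $O(1)$ layers, for every $\alpha>0$, with exact layer normalization and at polylogarithmic width (Theorem~\ref{thm:main}). It is smaller than the encoder's by a constant factor, although the spectral gap is smaller.
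\item We compute the long-context growth of similarity for infinitely wide blocks with random softmax attention and mean-zero feedforward networks (Theorem~\ref{thm:block}). We then find sharp thresholds for two causal forms of de-escalation (Corollary~\ref{cor:filter}). Only one of them stops this growth at $\alpha=1$.
\end{itemize}

\subsection{Notation}

We write $a=\alpha^2$ and $x_\pm=\max(\pm x,0)$. For $z\in\R^2$, we let $\ul z=\min(z^1,z^2)$. The all-ones vector of any size is $\One$, and $\|\cdot\|$ is the Euclidean or operator norm. Entries of $G$ are written $G(i,j)$, and diagonal entries of a diagonal matrix $\Lambda$ are written $\Lambda(j)$. Positive constants $c,K$ may change from line to line and depend only on $\alpha$ unless we say otherwise. As in~\cite{yu}, TSE stands for token similarity escalation.

\section{Analysis of TSE in Decoders}

\subsection{Transformer Architecture}

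A post-norm block maps $X$ to $Y$ by
\begin{equation}\label{eq:block}
X'=\LN(X+\alpha PXW),\qquad Y=\LN(X'+\mathrm{FFN}(X')),
\end{equation}
where $\LN$ gives each row mean 0 and variance 1. We first isolate the attention step and its normalization.

\begin{assumption}\label{ass}
The input is $X_0=\LN(X)$, where $X\in\R^{n\times d}$ has independent standard Gaussian entries and $d\ge(\log n)^{12}$. The layers are
\[
X_{t+1}=\LN(X_t+\alpha PX_tW_t),
\]
where the $W_t$ are independent of $X$ and of each other, with independent $\mathcal N(0,1/d)$ entries. Either $P=\Po$ (encoder) or $P=C$ (decoder).
\end{assumption}

This is exactly \eqref{eq:block}, with any number of heads, when the query weights and the output weights of the feedforward network (FFN) are initialized at zero. Section~\ref{sec:other} restores these weights.

\subsection{How Causal Attention Drives TSE}

\subsubsection{An intuitive interpretation}

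In an encoder, each layer adds to the mean token a nearly orthogonal vector that is $\alpha$ times as long. This gives our baseline. All proofs not given on the spot are in the Appendix.

\begin{proposition}\label{prop:enc}
Fix $K_0$. For the encoder and large $n$, with probability at least $1-1/n$,
\[
\Sim(X_\ell)=\frac{1+o(1)}{1+(n-1)(1+a)^{-\ell}}\qquad\text{uniformly in }\ell\le K_0\log n .
\]
\end{proposition}

In a decoder, the first $j$ input tokens have a mean of relative size $j^{-1/2}$. Prefix averaging amplifies decreasing profiles: it multiplies $j^{-x}$ by about $1/(1-x)$. At $x=1/2$ this is the constant 2 of Hardy's inequality, which is invisible in the eigenvalues of $C$. A shared component with profile $j^{-x}$ therefore has its square multiplied by $e^{\psi(x)}$ per layer, where
\[
\psi(x):=\log\Big(1+\frac{a}{(1-x)^2}\Big),
\]
and its level sets advance in $\log j$ at speed $\psi(x)/(2x)$. The input lies below each profile with $x\le1/2$, so we expect collapse to spread along the sequence at speed
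\begin{equation}\label{eq:v}
v:=\min_{0<x\le1/2}\frac{\psi(x)}{2x}.
\end{equation}
Layer normalization stops the growth in the collapsed prefix, and we have to find out how much this holds back the later tokens.

\subsubsection{A theoretical analysis}

The function $x\psi'(x)-\psi(x)$ is strictly increasing and negative at 0, so \eqref{eq:v} has a unique minimizer $\theta$. At $x=1/2$ this function equals $2-2/z-\log z$ with $z=1+4a$. For $z>1$ it changes sign once, at $z=4.9215\ldots$, which corresponds to $\alpha_c=0.9901\ldots$. Hence
\begin{equation}\label{eq:regimes}
\theta<\tfrac12\iff\alpha<\alpha_c,\qquad
\psi'(\theta)=2v\ \text{ if }\alpha\le\alpha_c,\qquad
\psi'(\theta)<2v\ \text{ if }\alpha>\alpha_c .
\end{equation}
Define
\begin{equation}\label{eq:const}
q=\frac{a}{a+(1-\theta)^2},\qquad
p=\frac{\pi}{\arccos\big(-\frac{1-q}{2-q}\big)},\qquad
\gamma=\begin{cases}1+p,&\alpha<\alpha_c,\\ (1+p)/2,&\alpha=\alpha_c,\\ 1/2,&\alpha>\alpha_c,\end{cases}
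\qquad\kappa=\frac{\gamma}{2\theta}.
\end{equation}
Note that $3/2<p<2$. At depth $t$, the front will be found at $\log j\approx f(t)$, where
\[
f(t):=vt-g(t),\qquad g(t):=\kappa\log\Big(1+\frac{vt}{2\kappa}\Big).
\]
We have $f(0)=0$ and $v/2\le f'\le v$.

We first remove the random weights. When $d<n$, the Gram matrix of the input has rank below $n$ and is far from the identity. We therefore compare only prefix similarities, in relative error.

\begin{definition}
Given numbers $u_t(j)\in[0,1]$ for $0\le t\le L$ and $j\le n$, put $\Lambda_t=\diag\big((1+au_t(j))^{-1/2}\big)$ and
\begin{equation}\label{eq:orbit}
G_0=I,\qquad M_t=CG_tC^T,\qquad G_{t+1}=\Lambda_t(G_t+aM_t)\Lambda_t,\qquad s_t(j)=M_t(j,j).
\end{equation}
For $\eta\le1/2$, we call this an $\eta$-orbit if $|u_t(j)-s_t(j)|\le\eta s_t(j)$ for all $t\le L$ and $j\le n$.
\end{definition}

Statements about orbits always refer to times up to $L$. By induction, $G_t$ is positive semidefinite with entries in $[0,2]$. Non-negativity of the entries and $u_t\le1$ give, for $i\le j$,
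\begin{equation}\label{eq:facts}
M_t(i,j)\ge\frac ij\,s_t(i),\qquad j^2s_t(j)\ge i^2s_t(i),\qquad
G_{t+1}\ge\frac{G_t+aM_t}{1+a}\ \text{ entrywise}.
\end{equation}
In particular, $s_{t+1}\ge s_t/(1+a)$.

\begin{lemma}\label{lem:width}
Fix $K_0$ and let $L\le K_0\log n$. In the decoder, let $u_t(j)$ be the token similarity of the first $j$ rows of $X_t$. For large $n$, with probability at least $1-1/n$, these numbers form an $\eta$-orbit with $\eta=O((\log n)^{-1/2})$.
\end{lemma}

We next describe orbits by two walkers that descend through the layers. Fix $\ell$ and $j$, and let $J_\ell,J'_\ell$ be independent and uniform on $\{1,\dots,j\}$. From level $t$ to level $t-1$, both walkers stay put with probability $1/(1+a)$. Otherwise both jump, independently, a walker at $i$ moving to a uniform point of $\{1,\dots,i\}$. For weights $\lambda_t(i)\in[0,1]$, set
\[
\Phi_\ell(j;\lambda):=(1+a)^\ell\,\E\left[\frac{\prod_{t=1}^\ell\lambda_t(J_t)\lambda_t(J'_t)}{\max(J_0,J'_0)}\right].
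\]

\begin{proposition}
In any orbit, for $0\le k\le\ell$,
\begin{equation}\label{eq:fk}
s_\ell(j)=(1+a)^{\ell-k}\,\E\Big[G_k(J_k,J'_k)\prod_{t=k+1}^{\ell}\Lambda_{t-1}(J_t)\Lambda_{t-1}(J'_t)\Big].
\end{equation}
With $\lambda^{(k)}_t:=\Lambda_{t+k-1}$ and $\ell\ge1$, it follows that
\begin{equation}\label{eq:sandwich}
\frac{a}{1+a}\Phi_{\ell-1}(j;\lambda^{(1)})\le s_\ell(j)\le\frac1j+a\sum_{k=1}^\ell\Phi_{\ell-k}(j;\lambda^{(k)}).
\end{equation}
\end{proposition}
\begin{proof}
The transition operator of the pair is $G\mapsto(G+aCGC^T)/(1+a)$, so iterating \eqref{eq:orbit} gives \eqref{eq:fk}. Now use \eqref{eq:fk} down to $G_0=I$ and classify paths by their last jump. Paths without a jump contribute at most $1/j$. The last jump leaves level $k$ with probability $a(1+a)^{-k}$, and the walkers then meet with probability $1/\max(J_k,J'_k)$. The product of the weights at levels $t\le k$ is at most 1, and it is at least $1/(1+a)$ when $k=1$.
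\end{proof}

The following two lemmas control the regions behind and ahead of the front. Let $\sigma_t(j)=\min_{i\le j}s_t(i)$.

\begin{lemma}\label{lem:growth}
There are an integer $k_0$ and $\delta_0>0$, depending only on $\alpha$, such that every $\frac12$-orbit satisfies $\sigma_{t+k_0}(j)\ge\min\{\delta_0,2\sigma_t(j)\}$.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $A\ge1$, $\ell\ge0$ and $y=\log j-f(\ell)$.
\begin{enumerate}
\item Let $b>0$. If $\lambda_t(i)\le e^{-b}$ whenever $\log i\le f(t)-A$, then $\Phi_\ell(j;\lambda)\le K(A+y_+)^Ke^{-2\theta y}$, where $K$ depends only on $\alpha$ and $b$.
\item If $\lambda_t(i)\ge\exp\big(-e^{-\theta(\log i-f(t)-A)}\big)$ for all $t,i$, and $y\ge A$, then $\Phi_\ell(j;\lambda)\ge ce^{-y}$.
\end{enumerate}
\end{lemma}

Part (1) says that if the front lags behind $f$ by at most $A$, then it leads by at most $K\log A$. Part (2) and Lemma~\ref{lem:growth} turn this into a lag of at most $K\log A$. For large $A$ the argument closes.

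\begin{proposition}\label{prop:front}
There are $A$ and $K$, depending only on $\alpha$, such that in every $\frac12$-orbit, with $y=\log j-f(t)$,
\[
s_t(j)\le Ke^{-\theta y}\quad\text{always},\qquad s_t(j)\ge\delta_0\quad\text{if }y\le-A.
\]
\end{proposition}

A recurrence argument raises $\delta_0$ to $1-\epsilon$ and yields our main result.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, let $v$ and $\kappa$ be given by \eqref{eq:v} and \eqref{eq:const}, and put
\[
L_n:=\frac{\log n+\kappa\log\log n}{v}.
\]
For each $\epsilon>0$ there are $K_\epsilon$ and $n_0$, depending only on $\alpha$ and $\epsilon$, with the following property. For $n\ge n_0$, with probability at least $1-1/n$, the decoder of Assumption~\ref{ass} satisfies
\[
\Sim(X_\ell)\le\epsilon\ \text{ for all }\ell\le L_n-K_\epsilon,\qquad
\Sim(X_\ell)\ge1-\epsilon\ \text{ for all }L_n+K_\epsilon\le\ell\le2L_n .
\]
\end{theorem}

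Since $v\ge\psi(\theta)>\log(1+a)$, comparison with Proposition~\ref{prop:enc} answers our question.

\begin{corollary}
For every $\alpha>0$, the ratio of the decoder's collapse depth to the encoder's tends to $\log(1+a)/v<1$. For $\alpha=1$, the two depths are
\[
\log_5n+\tfrac12\log_5\log n+O(1)\qquad\text{and}\qquad\log_2n+O(1).
\]
\end{corollary}

\begin{remark}
We note two features of the constants.
\begin{itemize}
\item Weak attention does not close the gap. As $\alpha\to0$, we have $\theta\to1/3$, the ratio of depths tends to $8/27$, and $\kappa\to15/4$.
\item For $\alpha<\alpha_c$, both walkers must stay ahead of the front, which confines the pair to a wedge. Independent walkers would give $p=2$ and $\kappa=3/(2\theta)$, which is Bramson's coefficient~\cite{bramson}. Ours jump at the same levels because all tokens share $W_t$, and this makes $p$ vary with $\alpha$.
\end{itemize}
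\end{remark}

\subsection{How the Other Steps Impact TSE}\label{sec:other}

Now let $P$ be the causal softmax of $\beta XW_q(XW_k)^T/\sqrt d$, where $\beta\ge0$ and $W_q,W_k$ have independent $\mathcal N(0,1/d)$ entries, and restore the FFN. We work in the usual infinite-width limit (cf.~\cite{hron}), in which \eqref{eq:block} acts on $G=XX^T/d$ by
\begin{equation}\label{eq:wide}
G'=\mathrm{cor}(G+aPGP^T),\qquad G''=\mathrm{cor}(G'+F[G']).
\end{equation}
Here $\mathrm{cor}$ rescales a matrix symmetrically to unit diagonal. Also $P(i,j)\propto e^{\beta z_{ij}}$ for $j\le i$, where, given the past, the $z_{ij}$ are centered Gaussian with $\E z_{ij}z_{i'j'}=G(i,i')G(j,j')$. The kernel $F(\rho)=\sum_rc_r\rho^r$ of the FFN, with $c_r\ge0$ and $F(1)<\infty$, is applied entrywise.

We assume that the FFN has mean zero, that is, $F(0)=0$. This holds for odd activations and for gated units such as SwiGLU. Put $\nu=(1+c_1)/(1+F(1))\in(0,1]$, so that $\nu=1$ in the absence of an FFN.

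\begin{theorem}\label{thm:block}
Start \eqref{eq:wide} from $G=I$, and let $\Sim^{(\ell)}=\One^TG\One/n^2$ after $\ell$ blocks. For every $\beta$ and $\ell$, almost surely,
\begin{equation}\label{eq:arcsine}
\mathcal S_\ell:=\lim_{n\to\infty}n\,\Sim^{(\ell)}=\frac1\pi\int_0^\pi h_\ell(4\cos^2\varphi)\,d\varphi,
\end{equation}
where $h_0=1$ and $h_{\ell+1}(x)=\nu(1+ax)h_\ell(x)+1-\nu$. In particular, $\mathcal S_\ell^{1/\ell}\to\max\{1,\nu(1+4a)\}$.
\end{theorem}

Thus the logits have no effect in this limit, and the FFN enters only through $\nu$.

\subsection{Discussion}

Our results are consistent with \eqref{eq:yz}, which is a lower bound for symmetric $P$. They show that the spectral gap does not rank attention patterns by the depth they allow. For symmetric matrices, eigenvalues and singular values agree in modulus. For $C$, the spectral radius is 1 while the norm tends to 2.

Theorem~\ref{thm:block} takes $n\to\infty$ at fixed depth, and we have not extended Theorem~\ref{thm:main} to non-zero query or FFN weights. The condition $F(0)=0$ is essential. With ReLU, $F[G']-F(0)\One\One^T$ is positive semidefinite and $F(0)>0$, so a single FFN gives $\Sim\ge F(0)/(1+F(1))$ whatever $n$ is. This is the contraction by asymmetric activations studied in~\cite{li}.

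\section{Mitigation of TSE in Decoders}

\subsection{Two Causal De-escalation Strategies}

The de-escalation step of~\cite{yu} is $Y=(I-\tau\Po)X$, which reads future tokens. A causal version can subtract the mean of either the earlier inputs or the earlier outputs. Set $y_1=x_1$ and, for $i>1$,
\begin{align*}
\text{subtraction:}\quad y_i&=x_i-\frac{\tau}{i-1}\sum_{j<i}x_j,\qquad 0\le\tau\le1,\\
\text{feedback:}\quad y_i&=x_i-\frac{\tau}{i-1}\sum_{j<i}y_j,\qquad \tau\ge0.
\end{align*}
Write either step as $Y=RX$. We append it to every block and follow it by $\LN$, so that \eqref{eq:wide} gains the step $G''\mapsto\mathrm{cor}(RG''R^T)$.

\begin{theorem}\label{thm:filter}
With de-escalation, \eqref{eq:arcsine} holds with $h_0=1$ and
\[
h_{\ell+1}(x)=\omega(x)\big[\nu(1+ax)h_\ell(x)+1-\nu\big],
\]
where $\omega(x)=1-\tau(1-\tau)x$ for subtraction and $\omega(x)=1/(1+\tau(1+\tau)x)$ for feedback.
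\end{theorem}

\begin{corollary}\label{cor:filter}
\begin{enumerate}
\item Subtraction with $\tau=1$ gives the same $\mathcal S_\ell$ as no de-escalation, for every $\ell$.
\item Feedback with $\tau(1+\tau)\ge\alpha^2$ gives $\mathcal S_\ell\le1$ for every $\ell$.
\item Let $\nu=1$. Then $\mathcal S_\ell$ is bounded if $\tau(1-\tau)\ge\alpha^2$ for subtraction, or $\tau(1+\tau)\ge\alpha^2$ for feedback, and grows exponentially otherwise. In particular, subtraction fails for every $\tau$ once $\alpha>1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (1), $\omega=1$. Under either stated inequality, $0\le\omega(x)(1+ax)\le1$ on $[0,4]$, so $0\le h_\ell\le1$ by induction. If the inequality fails, then $\omega(x)(1+ax)>1$ for small $x>0$, and for $\nu=1$ we have $h_\ell(x)=[\omega(x)(1+ax)]^\ell\ge0$.
\end{proof}

\subsection{Discussion}

In an encoder, $\tau=1$ resets similarity to zero. Its direct causal analogue is, up to row scaling, Helmert's orthogonal transformation, which explains (1). Feedback instead inverts a triangular factor of the growth. For $\alpha=1$ its threshold is $\tau=(\sqrt5-1)/2$, and it requires only one running sum.

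Triangular factors were used in~\cite{he} to control Gram matrices by redesigning attention, and~\cite{wang} subtracts a multiple of $C$ from $P$. Feedback leaves the attention branch untouched. Corollary~\ref{cor:filter} concerns growth from the level $1/n$ at initialization. It makes no claim about infinite depth at fixed $n$ or about training, and we report no experiments.

\section{Conclusion}

Under uniform causal attention, token similarity spreads along the sequence as a front, and it reaches the last token sooner than an encoder collapses. We have located this front to within a bounded number of layers. Whether its speed persists under random logits at depths of order $\log n$, and whether feedback helps in training deep decoders, remain open.

\appendix

\section{Proofs of Results in Section 2}

\subsection{Proofs of Lemma~\ref{lem:width} and Proposition~\ref{prop:enc}}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
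Constants may depend on $K_0$ here. Identify $\One^\perp\subset\R^d$ with $\R^{d-1}$ and rescale. At layer $t$, the tokens are then unit row vectors $x_j$, with Gram matrix $\Gamma_t$ and prefix means $m_j$, and $u_t(j)=\|m_j\|^2$. The next tokens are the normalizations of $\tilde x_j=x_j+\alpha m_jW$, where $W$ has independent $\mathcal N(0,1/d)$ entries. The input tokens are independent and uniform on the sphere.

\emph{Step 1: concentration.} Let $\varepsilon=K(\log n)^{-11/2}$ with $K$ large. With probability at least $1-1/n$, for all $i,j\le n$ and all layers $t<L$,
\begin{gather*}
|\langle m_iW,m_jW\rangle-\langle m_i,m_j\rangle|+|\langle m_i,m_jW\rangle|\le\varepsilon\|m_i\|\|m_j\|,\qquad
|\langle x_j,m_jW\rangle|\le\varepsilon\|m_j\|,\\
|\langle m_i,m_j\rangle-1/\max(i,j)|\le\varepsilon/\sqrt{ij}\qquad\text{at }t=0 .
\end{gather*}
Indeed, each inequality fails with probability at most $Ke^{-c\varepsilon^2d}$. For the first line this follows from Gaussian and Bernstein tail bounds, conditionally on $X_t$. For the second, put $S_r=rm_r$ and write, for $i\le j$,
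\[
\langle S_i,S_j\rangle-i=2\sum_{r\le i}\langle x_r,S_{r-1}\rangle+\sum_{i<r\le j}\langle x_r,S_i\rangle .
\]
Stop this martingale if $\|S_r\|^2>2i$ for some $r\le i$. Its conditional sub-gaussian variances then sum to at most $8ij/(d-1)$, so the maximal Azuma inequality applies. The case $j=i$ bounds the probability of stopping.

\emph{Step 2: one layer.} For $w\in\R_+^n$, put $w_{n+1}=0$ and
\[
[w]_t:=\sum_j\big(j|w_j-w_{j+1}|+w_j\big)\sqrt{s_t(j)} .
\]
Summation by parts gives $\sum w_jx_j=\sum j(w_j-w_{j+1})m_j$, so Step 1 yields
\begin{equation}\label{eq:err0}
|w^T(\Gamma_0-I)w|\le\varepsilon[w]_0^2 .
\end{equation}
The orbit condition holds at time 0. Assume inductively that it holds, with $\eta=1/2$, at all times $t<\ell$. Since $\|\tilde x_j\|^2=1+au_t(j)+O(\varepsilon\|m_j\|)$, the new token is $\Lambda_t(j)(\tilde x_j+e_j)$ with $\|e_j\|\le K\varepsilon\|m_j\|$. Expanding the square and summing by parts again, we obtain, with $\bar w=\Lambda_tw$,
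\begin{equation}\label{eq:err1}
|w^T\Gamma_{t+1}w-\bar w^T(\Gamma_t+aC\Gamma_tC^T)\bar w|\le K\varepsilon[\bar w]_t^2 .
\end{equation}

\emph{Step 3: a reverse triangle inequality.} Call $w$ regular if it is a non-negative, non-increasing vector multiplied by at most $L$ of the matrices $\Lambda_r$. We claim that, for regular $w$ and $t<\ell$,
\begin{equation}\label{eq:reverse}
[w]_t^2\le K(\log n)^4\,w^T(G_t+aM_t)w .
\end{equation}
Take vectors with Gram matrix $G_t$, and let $S_i$ now denote their partial sums. By \eqref{eq:facts}, $\|S_i\|=i\sqrt{s_t(i)}$ is non-decreasing and $\langle S_i,S_j\rangle\ge\|S_i\|^2$ for $i\le j$. Since $u_t(1)=1$, all $\|S_i\|$ lie in $[1/2,2n]$. Split the indices into $K\log n$ classes on which $\|S_i\|$ varies by a factor at most 2. Inner products are at least $\frac12\|S_i\|\|S_j\|$ within a class, and non-negative between classes. By Cauchy--Schwarz over the classes,
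\begin{equation}\label{eq:tri}
\sum b_i\|S_i\|\le K\sqrt{\log n}\,\Big\|\sum b_iS_i\Big\|\qquad\text{for all }b\in\R^n_+ .
\end{equation}
Write $[w]_t=\Sigma_++\Sigma_-+\Sigma_0$, where $\Sigma_\pm=\sum(w_i-w_{i+1})_\pm\|S_i\|$ and $\Sigma_0=\sum w_i\|S_i\|/i$. By \eqref{eq:tri},
\[
\Sigma_0\le K\sqrt{\log n}\,(w^TM_tw)^{1/2},\qquad
\Sigma_+\le K\sqrt{\log n}\,\big((w^TG_tw)^{1/2}+\Sigma_-\big).
\]
Prefix means of unit vectors satisfy $|u_r(i+1)-u_r(i)|\le4/(i+1)$. Hence a regular $w$ has $w_i\ge w_{i+1}e^{-2aL/(i+1)}$, so $(w_i-w_{i+1})_-\le2aLw_{i+1}/(i+1)$ and $\Sigma_-\le2aL\Sigma_0$. This proves \eqref{eq:reverse}.

\emph{Step 4: telescoping.} Fix $j$. Let $\mathcal W_\ell$ consist of the $j$th row of $C$, as a column, and define the multisets $\mathcal W_t=\{\Lambda_tw,\ \alpha C^T\Lambda_tw:w\in\mathcal W_{t+1}\}$. All their members are regular, because $C^T$ maps non-negative vectors to non-increasing ones. By \eqref{eq:orbit}, $\sum_{w\in\mathcal W_t}w^TG_tw=s_\ell(j)$ for every $t$.

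The sum $\sum_{w\in\mathcal W_t}w^T\Gamma_tw$ equals $u_\ell(j)$ at $t=\ell$. By \eqref{eq:err1} and \eqref{eq:reverse}, it changes by at most $K\varepsilon(\log n)^4s_\ell(j)$ per layer. At $t=0$ it is within the same distance of $s_\ell(j)$, by \eqref{eq:err0}, \eqref{eq:reverse} and Hardy's inequality $\|C\|\le2$. Therefore
\[
|u_\ell(j)-s_\ell(j)|\le K\varepsilon(\log n)^5s_\ell(j)\le K(\log n)^{-1/2}s_\ell(j),
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enc}]
Use Step 1 with the full mean $m$ in place of the prefix means, and let $u=\|m\|^2$. Initially $u=(1+O(\varepsilon))/n$. The next mean is $(m+\alpha mW)/\sqrt{1+au}+O(\varepsilon\|m\|)$, so the next similarity is $(1+O(\varepsilon))(1+a)u/(1+au)$. The map $u\mapsto(1+a)u/(1+au)$ is 1-Lipschitz in logarithmic coordinates, and it divides $1/u-1$ by $1+a$. The formula follows with relative error $O(\varepsilon\log n)$.
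\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Apply \eqref{eq:fk} between levels $t+k$ and $t+1$. Each walker makes at most $k$ uniform choices, and each choice lowers its logarithm by at most 1 in expectation. Given the jump times, $\log(j/J_{t+1})$ and $\log(j/J'_{t+1})$ are thus independent and identically distributed, and each lies in $[0,2k)$ with probability at least $1/2$. With probability at least $1/(8k)$, they lie in the same one of the $2k$ unit subintervals. On this event, \eqref{eq:facts} gives $G_{t+1}(J_{t+1},J'_{t+1})\ge a\sigma_t(j)/(e(1+a))$.

Suppose that $s_{t+k}(j)\le\delta_0$. By \eqref{eq:facts}, $u_r(i)\le2e^{4k}(1+a)^k\delta_0$ for $t\le r\le t+k$ and $je^{-2k}\le i\le j$. If $\delta_0$ is small in terms of $k$, the product of weights is at least $1/2$ on our event. Hence
\[
s_{t+k}(j)\ge\frac{a(1+a)^{k-2}}{16ek}\,\sigma_t(j).
\]
Choose $k=k_0$ to make the factor at least 2, and then choose $\delta_0$. Applying this to every position up to $j$ gives the lemma.
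\end{proof}

\subsection{Technical Lemmas}

Under a probability $\Q$, let $Z$ be the planar random walk from 0 with steps $v\One-\chi E$. Here $\chi$ is Bernoulli$(q)$, and $E$ is an independent pair of independent exponentials of rate $1-\theta$. Each coordinate of a step has mean $v-q/(1-\theta)=v-\psi'(\theta)/2$. By \eqref{eq:regimes}, this is zero for $\alpha\le\alpha_c$ and positive otherwise. The two coordinates have correlation $(q-q^2)/(2q-q^2)=(1-q)/(2-q)$.

We use two published results. The first applies to $Z$, to its coordinates, and to $Z^1-Z^2$.

\begin{lemma}[Stone~\cite{stone}]\label{lem:stone}
Let $S$ be a random walk in $\R^m$ whose step law has finite non-degenerate covariance and an absolutely continuous component. Let $\phi$ be the centered Gaussian density with this covariance. Then
\[
k^{m/2}\,\Q(S_k-\E S_k\in x+[0,1]^m)-\phi(x/\sqrt k)\to0\qquad\text{uniformly in }x.
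\]
In particular, $S_k$ lies in any given unit cube with probability at most $Kk^{-m/2}$.
\end{lemma}

In the rest of this subsection, $\alpha\le\alpha_c$, $S$ is $Z$ or $-Z$, and $\Omega_k(r)$ is the event that $\ul S_t>-r$ for all $t\le k$.

\begin{lemma}[{Denisov--Wachtel~\cite[Theorems 1 and 3, Example 2]{dw}}]\label{lem:dw}
The sequence $k^{p/2}\Q(\Omega_k(1))$ has a positive finite limit. Given $\Omega_k(1)$, the law of $S_k/\sqrt k$ converges weakly to a law with positive density on the open quadrant.
\end{lemma}

The hypotheses of~\cite{dw} hold because the steps are centered and have all moments. Their condition for a positive limit holds because steps arbitrarily close to $v\One$ have positive probability.

\begin{lemma}\label{lem:cone}
Let $r,k,m_0\ge1$.
\begin{enumerate}
\item $\Q(\Omega_k(r))\le Kr^pk^{-p/2}$.
\item $\Q\big(\Omega_k(r),\ \ul S_t\le t^{1/8}-r\text{ for some }t\in[m_0,k]\big)\le Kr^{2p}m_0^{-1/8}k^{-p/2}$.
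\item $\Q\big(\ul S_t\ge-r-g(t)\text{ for all }t\le k\big)\le Kr^{2p}k^{-p/2}$.
\end{enumerate}
Moreover, there is $r_0>10$ such that the following hold for large $k$, with $z_*=r_0\sqrt k\,\One$.
\begin{enumerate}\setcounter{enumi}{3}
\item If $k\le m\le3k$ and $z,z'$ are within $3\sqrt k$ of $z_*$, then
\[
\Q\big(z+S_m\in z'+[0,1]^2,\ \ul{z+S_t}\ge\sqrt k\text{ for all }t\le m\big)\ge c/k .
\]
\item $\Q\big(\|S_k-z_*\|<\sqrt k,\ \ul S_t\ge t^{1/8}-K\text{ for all }t\le k\big)\ge ck^{-p/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By monotonicity we may take $r$ large. With $m=\lceil r^2\rceil$, Lemma~\ref{lem:dw} gives $\Q(\Omega_m(1),\ul S_m\ge r)\ge cr^{-p}$. Hence $cr^{-p}\Q(\Omega_k(r))\le\Q(\Omega_{m+k}(1))\le Kk^{-p/2}$.

(2) By (1) we may take $m_0\ge4$. Consider the times $t\in[m,\min(2m,k)]$, where $m\ge m_0/2$ is a power of 2. If the event occurs at such a time, then so does the event $\mathcal E$ that $\Omega_{m/2}(r)$ holds and the minimum of some coordinate over this window lies in $(-r,(2m)^{1/8}-r]$. Condition on all steps except those in $(m/2,m]$. By (1) and Lemma~\ref{lem:stone},
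\[
\Q(\mathcal E)\le Kr^pm^{-p/2}m^{-3/8}.
\]
If $4m\ge k$, this is at most $Kr^pm^{-3/8}k^{-p/2}$. Otherwise, applying (1) from time $2m$ gives
\[
\Q(\mathcal E\cap\Omega_k(r))\le Kk^{-p/2}\,\E_\Q\big[(r+\|S_{2m}\|)^p;\mathcal E\big].
\]
When $\|S_{2m}\|\le m^{5/8}$, the integrand is at most $Kr^pm^{p/2+1/4}$, since $p<2$. The complementary event contributes at most $Kr^p/m$ to the expectation, since all moments of $S_{2m}/\sqrt m$ are bounded. Each window thus contributes at most $Kr^{2p}m^{-1/8}k^{-p/2}$. Sum over $m$.

(3) Let $i\ge1$ be the integer with $\min_{t\le k}\ul S_t\in(-i,1-i]$. By (1), the values $i\le r+K$ together contribute at most $Kr^pk^{-p/2}$. For larger $i$, the minimum is attained at a time $t$ with $g(t)\ge i-1-r$, so $t\ge ce^{(i-r)/\kappa}\ge1$. By (2), this has probability at most $Ki^{2p}e^{-(i-r)/(8\kappa)}k^{-p/2}$. Sum over $i$.

(4) By Lemma~\ref{lem:stone}, the endpoint condition alone has probability at least $c/k$, with $c$ independent of $r_0$. If it holds and the path condition fails, then the path is at distance at least $(r_0-4)\sqrt k$ from its start during the first half, or from its end during the second half. By Kolmogorov's inequality, the steps of one half allow this with probability at most $K/r_0^2$. Given these steps, the other half meets the endpoint condition with probability at most $K/k$. Take $r_0$ large.

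(5) By Lemma~\ref{lem:dw}, $\Q(\Omega_k(1),\|S_k-z_*\|<\sqrt k)\ge ck^{-p/2}$. Subtract (2) with $r=1$ and a large constant $m_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
\emph{Step 1: continuous walkers.} Define points of $\R^2$ by $U_\ell=(\log j)\One-E_*$ and $U_{t-1}=U_t-\chi_tE_t$. Here $\chi_t$ indicates a jump, and $E_*,E_t$ are independent pairs of independent standard exponentials. Independently, place $j-1$ uniform points in $(0,j)$, and let $N(x)$ be one plus the number of points below $e^x$. Let $N'$ be an independent copy of $N$. A binomial variable with $i-1$ trials and a uniform success probability is uniform on $\{0,\dots,i-1\}$. We may therefore take $J_t=N(U_t^1)$ and $J'_t=N'(U_t^2)$. (This is the classical representation of $C$ as a Hausdorff mean.)

Let $\Xi$ be the supremum of $|\log N(x)-x_+|$ and $|\log N'(x)-x_+|$ over $x\le\log j$. It is independent of $U$. Let $V_1<\dots<V_{j-1}$ be the ordered points, and put $V_j=j$. Both $V_k/k$, for $1\le k\le j$, and $(N(x)-1)e^{-x}$, for $0\le x\le\log j$, are reverse martingales with second moments at most 2. If both are bounded by $r\ge1$, then $e^{x_+}/r\le N(x)\le(1+r)e^{x_+}$. Doob's inequality gives
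\begin{equation}\label{eq:xi}
\Prob(e^{\Xi}>1+r)\le8/r^2 .
\end{equation}

\emph{Step 2: change of measure.} Under $\Q$, let the $\chi_t$ be Bernoulli$(q)$ and let all exponentials have rate $1-\theta$, leaving $N,N'$ unchanged. Write $\mathcal P=\prod_{t=1}^\ell\lambda_t(J_t)\lambda_t(J'_t)$. Since $\psi(\theta)=2\theta v$,
\[
\Phi_\ell(j;\lambda)=\frac{j^{-2\theta}e^{2\theta v\ell}}{(1-\theta)^2}\,\E_\Q\left[\mathcal P\,\frac{e^{\theta(U_0^1+U_0^2)}}{\max(J_0,J'_0)}\right].
\]
With $\Theta(z)=\exp\big(\theta(z^1+z^2)-\max(0,z^1,z^2)\big)$, it follows that
\begin{equation}\label{eq:tilt}
c\,\E_\Q\big[\mathcal Pe^{-\Xi}\Theta(U_0)\big]\le\frac{e^{2\theta y}\,\Phi_\ell(j;\lambda)}{(1+\ell)^\gamma}\le K\,\E_\Q\big[\mathcal Pe^{\Xi}\Theta(U_0)\big].
\end{equation}
We always have $\Theta(z)\le\exp(-c|z^1-z^2|-c(\ul z)_-)$. If $\theta<1/2$, we also have $\Theta(z)\le e^{-c\|z\|}$.

Under $\Q$, $Z_k=U_{\ell-k}-U_\ell+vk\One$ is the walk of the previous subsection, and $\tilde Z_t=Z_{\ell-t}-Z_\ell$ has the law of $-Z$. The positions $D_t=U_t-(f(t)+y)\One$ relative to the shifted front satisfy
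\begin{equation}\label{eq:relative}
D_{\ell-k}=Z_k-E_*-\big(g(\ell)-g(\ell-k)\big)\One,\qquad D_t=D_0+\tilde Z_t+g(t)\One .
\end{equation}
By concavity, $0\le g(\ell)-g(\ell-k)\le g(k)$.

\emph{Step 3: the upper bound.} Let $H=\max_{0\le t\le\ell}(f(t)-\ul U_t)$, attained at level $t$ by, say, the first walker. For $r\le t$ we have $\log J_r\le(U_t^1)_++\Xi$ and $f(r)\ge f(t)-v(t-r)$. Thus $\lambda_r(J_r)\le e^{-b}$ whenever
\[
0\le v(t-r)\le f(t)-(U_t^1)_+-A-\Xi .
\]
Such integers $r$ are positive, since $f(t)\le vt$. The right-hand side is at least $H-(\ul U_0)_--A-\Xi$. Counting these levels and using the decay of $\Theta$, we get
\begin{equation}\label{eq:kill}
\mathcal P\,\Theta(U_0)^{1/2}\le e^{-c(H-A-\Xi)_+}\le\sum_{i\ge0}e^{-ci}\,1_{\{H\le A+\Xi+i+1\}} .
\end{equation}
We claim that, for $r\ge1$,
\begin{equation}\label{eq:hard}
\E_\Q\big[\Theta(U_0)^{1/2};H\le r\big]\le K(r+y_+)^K(1+\ell)^{-\gamma}.
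\end{equation}
This is trivial for bounded $\ell$. Otherwise, condition on $E_*$. By \eqref{eq:relative}, $H\le r$ implies that $\ul Z_k\ge-r-y$ for all $k$, and that $\ul{\tilde Z}_t\ge-r-\|U_0\|-g(t)$ for all $t$.
\begin{itemize}
\item If $\alpha>\alpha_c$, then $U_0^1-U_0^2$ lies in a given unit interval with probability at most $K\ell^{-1/2}$. Sum over the intervals, using the decay of $\Theta$.
\item If $\alpha=\alpha_c$, apply the same bound to the second half of the steps. The first half gives a further factor $K(r+y_+)^p\ell^{-p/2}$, by Lemma~\ref{lem:cone}(1).
\item If $\alpha<\alpha_c$, fix the square $z+[0,1]^2$, $z\in\mathbb Z^2$, that contains $U_0$. The first third of the steps gives a factor $K(r+y_+)^p\ell^{-p/2}$. The last third gives $K(r+\|z\|)^{2p}\ell^{-p/2}$, by Lemma~\ref{lem:cone}(3). Given both, the middle third puts $U_0$ in the square with probability at most $K/\ell$. Multiply by $Ke^{-c\|z\|}$ and sum over $z$.
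\end{itemize}
This proves \eqref{eq:hard}. By \eqref{eq:xi}, $\E[e^\Xi(1+\Xi)^K]$ is bounded. Part (1) now follows from \eqref{eq:tilt}, \eqref{eq:kill} and \eqref{eq:hard} by conditioning on $\Xi$.

\emph{Step 4: the lower bound.} For bounded $\ell$, use in the definition of $\Phi_\ell$ the paths that start in $[j/2,j]^2$ and never jump. Their weights are bounded below, so $\Phi_\ell\ge c/j\ge ce^{-y}$.

For large $\ell$, it suffices to find an event for $U$, of $\Q$-probability at least $c\ell^{-\gamma}$, on which
\begin{equation}\label{eq:good}
\sum_{t=0}^\ell e^{-\theta\ul D_t}\le K,\qquad|D_0^1-D_0^2|\le K,\qquad\text{and }\|D_0\|\le K\text{ if }\alpha<\alpha_c .
\end{equation}
Indeed, the independent event $e^\Xi\le5$ has probability at least $1/2$. On both events, $\mathcal P\ge c$ because $y\ge A$, and $\Theta(U_0)=\Theta(y\One+D_0)\ge ce^{(2\theta-1)y}$. Then \eqref{eq:tilt} gives part (2).

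We require $E_*\in[0,1]^2$, put $k=\lfloor\ell/3\rfloor$, and impose the following conditions on $Z$.
\begin{itemize}
\item If $\alpha>\alpha_c$, let $2\mu\One$ be the drift of $Z$. Require $|Z_\ell^1-Z_\ell^2|\le1$, which has probability at least $c\ell^{-1/2}$, and $\ul Z_t\ge\mu t-r$ for all $t\le\ell$. By Chernoff's bound, the latter fails at time $t$ with probability at most $2e^{-c(t+r)}$. For $t\le\ell/2$, the endpoint condition gives a further factor $K\ell^{-1/2}$. For a large constant $r$, probability at least $c\ell^{-1/2}$ remains.
\item If $\alpha=\alpha_c$, use Lemma~\ref{lem:cone}(5) for the first $k$ steps. Use Lemma~\ref{lem:cone}(4) for the others, summing over $z'=z_*+i\One$ for integers $0\le i\le\sqrt k$. The probability is at least $c\ell^{-p/2-1/2}$.
\item If $\alpha<\alpha_c$, use Lemma~\ref{lem:cone}(5) for the first $k$ steps of $Z$ and, independently, of $\tilde Z$. For the middle steps use Lemma~\ref{lem:cone}(4) with $z=Z_k$ and $z'=\tilde Z_k+g(\ell)\One$. Then $Z_\ell\in g(\ell)\One+[0,1]^2$, so $D_0\in[-1,1]^2$. The probability is at least $c\ell^{-p-1}$.
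\end{itemize}
In each case \eqref{eq:good} follows from \eqref{eq:relative}, since $g$ grows only logarithmically.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:front}}

\begin{proof}
Let $A\ge3$ be chosen at the end; until then no constant depends on it. We prove the lower bound by induction on time. It is vacuous at time 0. Suppose it holds before time $\ell$.

Define $b$ by $e^{-b}=(1+a\delta_0/2)^{-1/2}$. Since $f$ is increasing, all the weights in \eqref{eq:sandwich} for $s_t$, $t\le\ell$, satisfy the hypothesis of Lemma~\ref{lem:linear}(1). With $y=\log j-f(t)$, we have $1/j\le e^{-2\theta y}$ and $vk/2\le f(t)-f(t-k)\le vk$. Hence
\[
s_t(j)\le e^{-2\theta y}+K\sum_{k\ge1}(A+y_++vk)^Ke^{-2\theta y-\theta vk}\le K(A+y_+)^Ke^{-2\theta y}.
\]
Using this for $y\ge0$, and $s_t\le2$ for $y<0$, we obtain
\begin{equation}\label{eq:lead}
a\,s_t(j)\le e^{-\theta(y-A')}\qquad(t\le\ell),\qquad\text{where }A':=K\log A\ge1 .
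\end{equation}
Now $\Lambda_t(j)\ge e^{-au_t(j)/2}\ge e^{-as_t(j)}$, so Lemma~\ref{lem:linear}(2) applies with $A'$. By \eqref{eq:sandwich}, $s_t(j)\ge ce^{-y}$ whenever $1\le t\le\ell$ and $y\ge A'$. At $t=0$ we have $s_0(j)=e^{-y}$ for every $j$.

Let $t_j$ be the largest integer $t\ge0$ with $f(t)\le\log j-A'$, or 0 if there is none. It is non-decreasing in $j$, and $0\le\log j-f(t_j)\le A'+v$. Thus $s_{t_j}(j)\ge ce^{-A'}$ if $t_j\le\ell$. We claim that
\[
s_t(j)\ge\delta:=(1+a)^{-k_0}\min\{\delta_0,ce^{-A'}\}\qquad\text{for }t_j\le t\le\ell .
\]
For $t<t_j+k_0$, this follows from $s_{t+1}\ge s_t/(1+a)$. For later $t$, induction on $t$ gives $\sigma_{t-k_0}(j)\ge\delta$, because $t_i\le t_j$ for $i\le j$, and Lemma~\ref{lem:growth} applies.

So $\sigma_t(j)\ge\delta$ for $t_j\le t\le\ell$. Applying Lemma~\ref{lem:growth} $\lceil\log_2(\delta_0/\delta)\rceil$ times shows that $s_\ell(j)\ge\delta_0$ whenever $\ell-t_j\ge K\log A$. If $\log j\le f(\ell)-A$, then $f(t_j)\le f(\ell)-A$, and so $\ell-t_j\ge A/v$. Choosing $A$ with $A/v\ge K\log A$ completes the induction. The upper bound is \eqref{eq:lead}.
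\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:width}, it suffices to prove the bounds for $s_\ell(n)$ in an $\eta$-orbit with $\eta\to0$. We have $f(L_n)=\log n+O(1)$ and $f'\ge v/2$, so Proposition~\ref{prop:front} gives the first bound. It also gives a time $t_1=L_n+O(1)$ such that $u_t(j)\ge\delta_0/2$ for all $t\ge t_1$ and $j\le n$.

Let $\Delta_t(i,j)=1-G_t(i,j)\le1$, and fix a small $\zeta>0$. Call $i,j$ close if $|\log(i/j)|\le\zeta$. For close $i\le j$, the bound $G_t\le2$ and \eqref{eq:facts} give $s_t(j)\le s_t(i)+4\zeta$ and $M_t(i,j)\ge s_t(i)-2\zeta$. Also $(\Lambda_t(i)\Lambda_t(j))^{-1}\le1+a(u_t(i)+u_t(j))/2$. Substituting in \eqref{eq:orbit}, we get
\[
\Delta_{t+1}(i,j)_+\le\frac{\Delta_t(i,j)_++4a(\zeta+\eta)}{1+a\delta_0/2}\qquad(t\ge t_1).
\]
Hence there is $k_1$, depending only on $\alpha$ and $\zeta$, such that $\Delta_t\le K(\zeta+\eta)$ on close pairs for $t\ge t_1+k_1$.

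By \eqref{eq:facts}, $\Delta_{t+1}\le(\Delta_t+aC\Delta_tC^T)/(1+a)$ entrywise. So $\Delta_t(J_t,J'_t)$ is a submartingale as the walkers descend. Let $\ell\ge t_1+k_1+k_2$, and stop when the walkers are close or after $k_2$ steps. This gives
\[
1-s_\ell(n)=\E\,\Delta_\ell(J_\ell,J'_\ell)\le K(\zeta+\eta)+\Prob(\text{the walkers are never close during }k_2\text{ steps}).
\]
For fixed $k_2$ and $n\to\infty$, these steps of $\log(J/J')$ converge in law to those of a symmetric non-lattice random walk with finite variance. Such a walk is recurrent and visits $(-\zeta,\zeta)$ almost surely. Choose $\zeta$ small, then $k_2$ large, and then $n$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}\label{sec:blockproof}

\begin{proof}
By causality, \eqref{eq:wide} defines infinite matrices whose leading $n\times n$ blocks describe $n$ tokens. We regard them as operators on $\ell^2$, with basis $(e_i)$, and write $\equiv$ for equality modulo compact operators.

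\emph{Step 1: the Ces\`aro operator} (cf.~\cite{bhs}). Let $B=CC^T$. Then $B(i,j)=1/\max(i,j)$, and the spectrum of $B$ lies in $[0,4]$ by Hardy's inequality. We have $C+C^T=B+\diag(1/i)$. The entries of $C^TC-B$ are $O(\max(i,j)^{-2})$, hence square summable. Therefore
\begin{equation}\label{eq:calkin}
C^TC\equiv CC^T=B\equiv C+C^T .
\end{equation}
We show inductively that $G\equiv h(B)$ after each step, for a continuous $h$ with $h(0)=1$. Since $Be_i\to0$, any such $G$ satisfies
\begin{equation}\label{eq:rows}
\|(G-I)e_i\|\to0 .
\end{equation}
All leading blocks remain positive definite, so the diagonal entries are positive. By \eqref{eq:rows} they tend to 1, and thus $\mathrm{cor}(G)\equiv G$.

\emph{Step 2: attention.} Condition on $G$, which is bounded and has unit diagonal; constants may now depend on $\beta$ and $\|G\|$. For $j\le i$, put $\xi_{ij}=e^{\beta z_{ij}-\beta^2/2}-1$ and $V(i,j)=\xi_{ij}/i$, with $V(i,j)=0$ otherwise. Let $\bar\xi_i=\sum_jV(i,j)$. Then
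\[
P=\diag(1+\bar\xi_i)^{-1}(C+V).
\]
As a function of independent standard Gaussians, the centered variable $\bar\xi_i$ has squared gradient at most $\|G\|\beta^2i^{-2}\sum_{j\le i}(1+\xi_{ij})^2$. The Gaussian Poincar\'e inequality in $L^4$ gives $\E\bar\xi_i^4\le K\E\|\nabla\bar\xi_i\|^4\le K/i^2$, so $\bar\xi_i\to0$ almost surely.

Next, $\E[\xi_{ij}\xi_{i'j}\xi_{i'j'}\xi_{ij'}]$ would vanish if $z_{ij}$ were independent of the other three logits. Interpolating the covariance linearly to that case and using Gaussian integration by parts bounds its modulus by $K(|G(i,i')|+|G(j,j')|)$. Let $V_m$ consist of the rows $m\le i<2m$ of $V$. Since $\sum_{i'<2m}|G(i,i')|\le\sqrt{2m}\,\|G\|$,
\[
\E\|V_m\|^4\le\E\,\mathrm{tr}\,(V_mV_m^T)^2\le Km^{-1/2}.
\]
Thus $\sum_r\|V_{2^r}\|<\infty$ almost surely, and $V$ is compact. Hence $P\equiv C$. By \eqref{eq:calkin}, $C$ commutes with $h(B)$ modulo compact operators, so $G+aPGP^T\equiv(I+aB)h(B)$.

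\emph{Step 3: the FFN.} The symmetric matrix $F[G]-c_1G-(F(1)-c_1)I$ has zero diagonal, and its other entries are at most $F(1)G(i,j)^2$ in modulus. By \eqref{eq:rows}, its absolute row sums tend to zero. Schur's test shows that deleting its first $m$ rows and columns leaves an operator of norm $o(1)$, so it is compact. Therefore $\mathrm{cor}(G+F[G])\equiv\nu G+(1-\nu)I$. We conclude that $G\equiv h_\ell(B)$ after $\ell$ blocks.

\emph{Step 4: the limit.} The vectors $w_n=n^{-1/2}(e_1+\dots+e_n)$ tend weakly to zero, so
\[
n\,\Sim^{(\ell)}=w_n^TGw_n=w_n^Th_\ell(B)w_n+o(1).
\]
By \eqref{eq:calkin}, $w_n^TB^kw_n=\|(C^T)^kw_n\|^2+o(1)$. For $i\le n$, the $i$th entry of $\sqrt n\,(C^T)^kw_n$ is $\sum_{i\le i_1\le\dots\le i_k\le n}(i_1\cdots i_k)^{-1}$. It is at most $(1+\log(n/i))^k$, and it tends to $\log^k(1/x)/k!$ when $i/n\to x>0$. By dominated convergence,
\[
w_n^TB^kw_n\to\int_0^1\frac{\log^{2k}(1/x)}{(k!)^2}\,dx=\binom{2k}{k}=\frac1\pi\int_0^\pi(4\cos^2\varphi)^k\,d\varphi .
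\]
Polynomial approximation on $[0,4]$ gives \eqref{eq:arcsine} for any continuous $h_\ell$. The growth rate follows from the bounds $\max\{1,\nu(1+ax)\}^\ell\le h_\ell(x)\le(\ell+1)\max\{1,\nu(1+4a)\}^\ell$ on $[0,4]$.
\end{proof}

\section{Proofs of Results in Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Let $C_0(i,j)=1/(i-1)$ for $j<i$, and $C_0(i,j)=0$ otherwise. The entries of $C_0-C$ are square summable, so $C_0\equiv C$. For subtraction, $R=I-\tau C_0$, and \eqref{eq:calkin} gives
\[
RR^T\equiv I-\tau(C+C^T)+\tau^2CC^T\equiv I-\tau(1-\tau)B .
\]
For feedback, $R=(I+\tau C_0)^{-1}$. This operator is bounded. Indeed, $I+\tau C$ is invertible because $C+C^T$ is positive semidefinite. Its compact perturbation $I+\tau C_0$ is unit lower triangular, hence injective, and so it is invertible by the Fredholm alternative. Now \eqref{eq:calkin} gives $RR^T\equiv(I+\tau(1+\tau)B)^{-1}$.

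In both cases $R$ commutes with $B$ modulo compact operators, so $G\equiv h(B)$ implies $RGR^T\equiv\omega(B)h(B)$. Moreover $\omega(0)=1$, and the leading blocks remain positive definite because $R$ is unit lower triangular. The induction and Step 4 of Section~\ref{sec:blockproof} therefore apply with this additional factor.
\end{proof}

\end{document}
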